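# Sequential Testing on Dependent Model Errors with Delays Optimal up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Stamtelis and Koutsopoulos perform Sequential Hypothesis Testing (SHT) and Sequential Change Point Detection (SCPD) by monitoring the clipped errors of a model trained on nominal data. Their guarantees need the centered scores to be martingale differences, and their delays are not optimal. We remove both limitations. The nominal scores need only have bounded memory, a condition that covers finitely dependent and uniformly ergodic streams. Under this condition we determine the smallest Expected Detection Delay (EDD) at a given Average Run Length (ARL), and the smallest expected sample size of a test, up to an additive constant. We do this in the worst case, in closed form, and for every hidden Markov alternative satisfying Doeblin's condition. In the worst case and for i.i.d. alternatives, the optimum is attained by a CUSUM that stores one additional number. Not knowing the i.i.d. alternative costs $O(\ln\ln \mathrm{ARL})$ observations.

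## 1 Introduction

Consider a monitor that converts each observation of a complex stream into a bounded score, using a model fitted to nominal data. In SHT it must decide whether the mean score is nominal or inflated. In SCPD it must report an inflation that begins at an unknown time.

Stamtelis and Koutsopoulos [1] propose the test CUREB-SHT and the detector CUR-CUSUM for these tasks. Their Theorems 2 and 3 control the two testing errors. For scores in $[0,1]$ and a shift $\Delta$, their Theorems 4 and 5 give
$$\mathrm{ARL}\ge\gamma,\qquad \mathrm{EDD}\le \frac{\ln\gamma}{2\Delta^2}+O(1).$$
These results require the conditional mean of the nominal score to be constant. This fails when the model leaves some dynamics unlearned or when large errors cluster. Optimal delays and guarantees under mixing are both left open in [1].

We allow the expected cumulative excess of future scores, given any past, to be as large as a known constant $K$. The setting of [1] lies within the case $K=0$. For every $K$ we prove the following.

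- A simple recursion controls both testing errors and the ARL non-asymptotically (Theorem 1).
- The optimal EDD is $\ln\gamma/J+O(1)$ in the worst case, with $J$ explicit (Theorem 2). It is $\ln\gamma/I_K(Q)+O(1)$ for each Doeblin alternative $Q$ (Theorem 3). The lower bounds apply to all procedures, and the same formulas hold for SHT.
- For i.i.d. $Q$, the rate $I_K(Q)$ is a maximum over two real parameters, and the recursion attains it (Theorem 4).
- For small shifts, $K$ disappears from the leading term of the delay (Theorem 5).

## 2 Literature Review

**Sequential Hypothesis Testing.** Betting tests [2] are valid for a bounded mean under martingale nulls. For i.i.d. data the optimal rate is the quantity $\mathrm{KL}_{\inf}$, which has a one-parameter dual formula [3]. Finer analyses appear in [4, 5]. For general i.i.d. nulls, the optimal first-order rate is a limit of finite-block values [6, 7, 8]. Our rate is defined in the same way, and (5) below plays the role of the Wald inequality in [8].

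Beyond independence, [9] gives first-order optimal tests for Markov chains. Lagged conditional nulls can be handled by splitting the stream into interleaved subsequences [10]. We assume no Markov structure under the null and do not split the stream.

**Sequential Change Point Detection.** The delay criteria and the use of restarted tests are due to Lorden [11] and Pollak [12]. Lai [13] gives first-order theory for specified dependent models. E-detectors [14] provide ARL control for composite classes, and we use their summation argument. The closest result to ours is that of Ram and Ramdas [15]: for bounded scores that are i.i.d. before and after the change, the optimal EDD is $(1+o(1))\ln\gamma/\mathrm{KL}_{\inf}$. We allow dependence on both sides of the change and obtain matching bounds with an $O(1)$ remainder. At $K=0$, the recursions in Theorems 2 and 4(a) reduce to known betting rules [2, 14].

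**Connection to Concentration and Transaction Costs.** Our assumption is a bounded, one-sided form of Gordin's martingale decomposition [16], which was used for concentration in [17]. The constant $J$ is the two-state rate function that León and Perron [18] showed to be extremal among reversible chains.

We treat memory as a fee charged to a gambler for raising a stake. This lets us borrow three ideas from finance: hedging duality under proportional costs [19, 20], the no-trade interval [21], and the average-reward Bellman equation [22]. We prove the versions that we need.

## 3 Proposed Methods

**Problem.** In the notation of [1], put
$$X_t=\frac{(e_t-\mu_N)^2}{4C^2},\qquad m=\frac{\sigma_N^2}{4C^2},\qquad \Delta=\frac{\Delta_{\rm target}}{4C^2},$$
and let $q=m+\Delta$ and $\phi_t=X_t-m$. We use only that $X_t\in[0,1]$ and $0<m<q<1$. All procedures are functions of the scores $X_t$.

**Assumption 1 (memory $K$).** *There is a filtration $(\mathcal F_t)$ to which $X$ is adapted, and an adapted process $G_t\in[0,K]$, such that*
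$$\mathbb E[\phi_t+G_t\mid\mathcal F_{t-1}]\le G_{t-1},\qquad t\ge1.\tag{1}$$

The process $G$ is not observed. By taking conditional expectations, one may always use the filtration generated by $X$. Write $\mathcal N=\mathcal N(m,K)$ for the set of laws satisfying Assumption 1.

The alternative class $\mathcal A(p,K')$ consists of the laws under which $1-X$ has a law in $\mathcal N(1-p,K')$. For these laws, optional stopping gives, at every bounded stopping time $\tau$,
$$\mathbb E\sum_{t\le\tau}(X_t-p)\ge-K'.\tag{2}$$

Assumption 1 holds in the following cases.

1. The i.i.d. and martingale nulls of [1] have $K=0$.
2. Suppose $\mathbb E[X_{t+k+1}\mid\mathcal F_t]\le m$ for all $t$, as for $k$-dependent scores with mean at most $m$. Take $G_t=\sum_{j=1}^k\mathbb E[X_{t+j}\mid\mathcal F_t]$ and $K=k$.
3. Let $X_t=\psi(\omega_t)$, where $(\omega_t)_{t\ge0}$ is a Markov chain on a standard Borel space with any initial law. Suppose its kernel satisfies $\Pi(\omega,\cdot)\ge\delta\mu(\cdot)$ for some $\delta>0$ and probability measure $\mu$. We call the law of $X$ a *Doeblin law*. If $p$ is its stationary mean, then $g=\sum_{j\ge1}(\Pi^j\psi-p)$ has oscillation at most $(1-\delta)/\delta$, and $X_t-p+g(\omega_t)-g(\omega_{t-1})$ is a martingale difference. So the law lies in $\mathcal N(p,K)\cap\mathcal A(p,K)$ with $K=(1-\delta)/\delta$. Examples include i.i.d. laws and finite hidden Markov models with positive transitions.
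4. Suppose $\mathbb E[X_{t+1}+\dots+X_{t+n}\mid\mathcal F_t]\le nm$ for one $n$ and all $t$. Take $G_t=\sum_{j=1}^{n-1}(1-j/n)\mathbb E[X_{t+j}\mid\mathcal F_t]$ and $K=(n-1)/2$. This covers every stationary $\varphi$-mixing stream with mean below $m$, at any mixing rate.

**Performance Criteria.** A test is *valid* if it rejects with probability at most $\alpha$ on $\mathcal N$ and accepts with probability at most $\beta$ on $\mathcal A(q,K')$. Its *delay* at $Q\in\mathcal A(q,K')$ is its expected sample size. For lower bounds we assume $\beta\ln(1/\alpha)\le1$, which holds when $\alpha=\beta$.

A detector $T$ is *valid* if $\mathbb E_PT\ge\gamma>1$ for all $P\in\mathcal N$. Its *delay* at $Q$ is
$$\mathrm{EDD}_Q(T)=\sup_{P\in\mathcal N}\ \sup_{\nu\ge0}\ \mathbb E[T-\nu\mid T>\nu].$$
Here the first $\nu$ scores follow $P$, and the later ones are independent of them with law $Q$. Our upper bounds hold for each fixed pre-change history, so they also cover Lorden's criterion.

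To treat both problems together, put $\ell=\ln(1/\alpha)$ for SHT and $\ell=\ln\gamma$ for SCPD. Terms written $O(1)$ do not depend on $\alpha,\beta,\gamma$.

**Buffered Scores.** A *buffer* is an interval $[a,b]$ with $m\le a\le b<\infty$. Starting from any $z_0\in[a,b]$, compute
$$y_t=z_{t-1}+\phi_t,\qquad z_t=\min\{b,\max\{a,y_t\}\},\qquad s_t=\ln\min\Big\{\frac{y_t}{z_t},\frac{y_t+K}{z_t+K}\Big\}.\tag{3}$$
We allow $s_t=-\infty$. Fluctuations inside the buffer score zero. Overflow counts as evidence against the null, discounted by $K$, and underflow reduces the evidence. Define
$$S_t=\sum_{i\le t}s_i,\qquad W_0=0,\qquad W_t=\max(0,W_{t-1}+s_t).$$

**Sequential Decision Rules.** Take finitely many buffers $[a_j,b_j]$ and positive weights $w_j$ with sum at most one. A single buffer has weight one. Set
$$h_j=\ell+\ln\frac{b_j+K}{a_jw_j}.$$
The detector stops when $W^j_t\ge h_j$ for some $j$. The test rejects when $S^j_t\ge h_j$ for some $j$. It accepts when a rule of the same form, built from $(1-X,1-q,K',\beta)$ in place of $(X,m,K,\alpha)$, crosses first. By this symmetry, each testing result below has a counterpart for the sample size under the null.

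**Theorem 1.** *This test and this detector are valid.*

**Worst-Case Delay.** For $z>m$, let
$$s^+(z)=\ln\Big(1+\frac{1-m}{z+K}\Big),\qquad s^-(z)=-\ln\Big(1-\frac mz\Big).$$
Let $z_*$ be the unique root in $(m,\infty)$ of the quadratic equation
$$q(1-m)\,z(z-m)=(1-q)m\,(z+K)(z+K+1-m).\tag{4}$$
With $s^\pm=s^\pm(z_*)$, put
$$J=qs^+-(1-q)s^-,\qquad \theta=s^++s^-,\qquad K_*=\frac{q(1+K)z_*}{m(z_*+K+1-m)}-1.$$

**Theorem 2.** *We have $J\ge2\Delta^2/(1+2K)$. Moreover:*

*(a) For $p\ge q$ and every $Q\in\mathcal A(p,K')$, the buffer $a=b=z_*$ has delay at most*
$$\frac{\ell+\ln(1+K/z_*)+s^++\theta K'}{J+\theta(p-q)}.$$

*(b) If $K'\ge K_*$, there is $Q_*\in\mathcal A(q,K')$ at which every valid procedure has delay at least $\ell/J-O(1)$. The minimax delay over $\mathcal A(q,K')$ is then $\ell/J+O(1)$.*

The corresponding denominator in Theorems 4 and 5 of [1] is $2\Delta^2+4\Delta(p-q)$. At $K=0$, $J$ is the Bernoulli divergence $\mathrm{kl}(q,m)>2\Delta^2$, and $\theta=\ln\frac{q(1-m)}{m(1-q)}\ge4\Delta$. So the denominator in (a) is strictly larger.

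Ignoring memory can be costly. By (2), CUR-CUSUM has delay at most $\ln\gamma/(2\Delta^2)+O(1)$ at $Q_*$. Part (b) then shows that its worst ARL over $\mathcal N$ is $O(\gamma^{J/(2\Delta^2)})$, and $J\le s^+\le1/K$.

**Delay at a Given Alternative.** Let $\mathrm{KL}_\tau(Q\|P)$ be the relative entropy of the scores observed up to a stopping time $\tau$. Define
$$D_n(Q)=\inf_{P\in\mathcal N}\mathrm{KL}_n(Q\|P),\qquad I_K(Q)=\lim_{n\to\infty}D_n(Q)/n.$$

**Theorem 3.** *Let $Q$ be a Doeblin law with stationary mean above $m$. For SHT, assume also that $Q\in\mathcal A(q,K')$. Then $I_K(Q)$ exists in $(0,\infty)$, and the infimum of the delay at $Q$ over all valid procedures is*
$$\frac{\ell}{I_K(Q)}+O(1).$$

The procedure in Theorem 3 depends on $Q$ and is not explicit in general. For i.i.d. alternatives, recursion (3) suffices and $Q$ need not be known.

**Theorem 4.** *Let $Q$ be i.i.d. with mean above $m$.*

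*(a) We have*
$$I_K(Q)=\max_{m\le a\le b<\infty}\ \limsup_{n\to\infty}\frac{\mathbb E_QS_n}{n},$$
*and some maximizing buffer has delay at most $\ell/I_K(Q)+O(1)$.*

*(b) Give equal weights to all buffers with endpoints in $\{m+k/\ell:k=0,\dots,\lfloor\ell\ln\ell\rfloor\}$. This procedure does not depend on $Q$. As $\ell\to\infty$, its delay is at most*
$$\frac{\ell+(2+o(1))\ln\ell}{I_K(Q)}.$$

Moving half of the weight to the buffer of Theorem 2 makes one procedure satisfy both Theorem 4(b) and, up to a constant, Theorem 2(a).

**Dependence on the Variance.** CUREB-SHT is designed to benefit from small variance. An explicit buffer does so under dependence.

**Theorem 5.** *Suppose that under $Q$*
$$\phi_t\ge\Delta+\xi_t+g_{t-1}-g_t,$$
*where $g_t\in[0,K']$ is adapted and the $\xi_t$ are martingale differences. Suppose there are constants $\sigma>0$ and $c$ such that $\mathbb E\sum_{t\le\tau}\xi_t^2\le\sigma^2\mathbb E\tau+c$ for all bounded stopping times. Put*
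$$\kappa=K+K'+2,\qquad r=\sigma\sqrt{\kappa/\Delta},\qquad a=1+\sigma^2/\Delta+r,\qquad b=a+K'+r.$$
*Then the buffer $[a,b]$ has delay at most*
$$\frac{2(\sigma+\sqrt{\kappa\Delta})^2}{\Delta^2}\,\ell+O(1).$$

For a Doeblin law with mean $m+\Delta$, one can take $\sigma^2$ to be the long-run variance, if it is positive. To see this, apply example 3 first to $X_t$ and then to the conditional variance of $\xi_t$.

The leading coefficient $2\sigma^2/\Delta^2$ cannot be reduced. Fix an i.i.d. $Q$ with mean $p$ and variance $\sigma^2>0$, and let $m=p-\Delta$ increase to $p$. Reweighting the marginal by $1-\Delta(x-p)/\sigma^2$ gives an i.i.d. null at divergence $(1+o(1))\Delta^2/(2\sigma^2)$ per observation. Theorems 3 and 5 therefore give $I_K(Q)/I_0(Q)\to1$ for every fixed $K$.

Appendix A contains the proofs.

## 4 Conclusion

Monitoring model errors does not require a martingale assumption. A bound on the memory gives finite-sample validity, and the optimal delays can then be determined up to a constant. Our procedures need that bound as an input. We have not determined the minimax rate when $K'<K_*$, or the best coefficient of $\ln\ell$ in Theorem 4(b).

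# Supplementary Material

## A Proofs

From here on, $C$ denotes a finite constant that may change between lines. It never depends on $\ell$, a horizon or a stopping time.

### A.1 Mathematical Prerequisites

**Lemma 1 (Ville; Azuma).** *Let $M$ be a supermartingale and $x>0$. If $M\ge0$, then $\mathbb P(\sup_tM_t\ge x)\le\mathbb EM_0/x$. If its increments are bounded in absolute value by $c$, then $\mathbb P(M_n-M_0\ge x)\le e^{-x^2/(2nc^2)}$.*

**Lemma 2 (relative entropy [23, 24]).** *With suprema over bounded measurable $f$,*
$$\mathrm{KL}(Q\|P)=\sup_f\{\mathbb E_Qf+1-\mathbb E_Pe^f\}=\sup\{\mathbb E_Qf:\mathbb E_Pe^f\le1\}.$$
*In particular, $\mathbb E_Q\ln\Psi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_P\Psi$ for bounded $\Psi\ge0$ when the divergence is finite. On a compact metric space, continuous $f$ suffice, so the divergence is weakly lower semicontinuous. Along increasing $\sigma$-fields, it increases to its value on the $\sigma$-field they generate.*

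**Lemma 3 (Sion [25]).** *Let a real function on a product of two convex sets be convex and continuous in its first argument, and concave and continuous in its second. If the first set is compact, then $\min\sup=\sup\min$.*

**Lemma 4 (Schauder).** *A continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point.*

**Lemma 5 (Fekete).** *If $|x_{n+k}-x_n-x_k|\le c$ for all $n,k\ge1$, then $|x_n-n\rho|\le c$ for some $\rho$ and all $n$.*

### A.2 Proof of Theorem 1

By (3), the inequality $e^{s_t}(z_t+g)\le y_t+g$ holds at $g=0$ and $g=K$. It therefore holds on $[0,K]$. Together with (1), this gives
$$\mathbb E[e^{s_t}(z_t+G_t)\mid\mathcal F_{t-1}]\le z_{t-1}+G_{t-1}.$$
So $e^{S_t}(z_t+G_t)$ is a nonnegative supermartingale. It starts at no more than $b+K$ and dominates $ae^{S_t}$. By Ville's inequality, buffer $j$ ever rejects with probability at most $w_j\alpha$. Summing gives the bound $\alpha$, and symmetry gives the bound $\beta$.

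For the detector, let $R^j_0=0$ and $R^j_t=(R^j_{t-1}+1)e^{s^j_t}$. By induction, $\max(1,R^j_t)\ge e^{W^j_t}$. The nonnegative process
$$M_t=\sum_j\frac{w_jR^j_t(z^j_t+G_t)}{b_j+K}$$
satisfies $\mathbb E[M_t\mid\mathcal F_{t-1}]\le M_{t-1}+1$, and $M_T\ge\gamma$ at an alarm. If $\mathbb ET<\infty$, optional stopping and Fatou's lemma give $\gamma\le\mathbb EM_T\le\mathbb ET$. ∎

We also record the step used to bound delays.

**Lemma 6.** *Suppose a buffer has $s_t\le\bar s$. Suppose also that $\mathbb E_QS_\tau\ge\rho\,\mathbb E_Q\tau-c$ for every $z_0\in[a,b]$ and every bounded stopping time $\tau$, where $\rho>0$. Then a procedure containing this buffer with threshold $h$ has delay at most $(h+\bar s+c)/\rho$. One may always take $\bar s=\ln(1/m)$.*

*Proof.* Let $\tau$ be the first time that $S_t\ge h$. Use $S_{\tau\wedge n}\le h+\bar s$ and let $n\to\infty$. For SCPD, note that $W_{\nu+t}\ge s_{\nu+1}+\dots+s_{\nu+t}$. Finally, $s_t>0$ forces $z_t=b$, and then $e^{s_t}\le(b+1-m)/b\le1/m$. ∎

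### A.3 A Lower Bound with Constant Remainder

**Lemma 7.** *Let $Q\in\mathcal A(p,K'')$ for some $p>m$ and $K''<\infty$. Suppose $P\in\mathcal N$ and $\rho>0$ satisfy*
$$\mathrm{KL}_\tau(Q\|P)\le\rho\,\mathbb E_Q\tau+C\quad\text{for all bounded stopping times }\tau.\tag{5}$$
*Then every valid detector has delay at least $\ell/\rho-O(1)$ at $Q$. If $Q\in\mathcal A(q,K')$, so does every valid test.*

*Proof.* Consider first a test with $\mathbb E_QT<\infty$. Let $B_n$ be the event that it rejects by time $n$. Data processing and (5) give
$$\rho\,\mathbb E_QT+C\ge Q(B_n)\ln(1/\alpha)-\ln2.$$
Since $\lim_nQ(B_n)\ge1-\beta$ and $\beta\ln(1/\alpha)\le1$, the claim follows.

For detectors, we build a null law that restarts $P$ often, but rarely interrupts a stretch that resembles $Q$.

*Step 1: a law that can be restarted.* Replace $P$ by the mixture that follows $P$ with probability $\varepsilon=m/(m+K)$ and otherwise emits only zeros. This adds at most $\ln(1/\varepsilon)$ to the constant in (5). Reveal the choice at time 1, and put $G\equiv0$ on the zero branch. Then
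$$\mathbb E[\phi_1+G_1]\le\varepsilon K-(1-\varepsilon)m=0.$$
So we may assume that $P$ satisfies (1) with $G_0=0$.

*Step 2: cycles.* Let $\tilde P$ concatenate independent cycles, each drawn from $P$. After its $j$th score, a cycle ends with probability
$$r_j=\begin{cases}1/2,&\text{if its }j\text{ scores average at most }(m+p)/2,\\ (j+1)^{-2},&\text{otherwise.}\end{cases}$$
Resetting $G$ to zero when a cycle ends preserves (1). Hence $\tilde P\in\mathcal N$.

Apply Azuma's inequality to the supermartingales defining the two classes. The second case above has probability exponentially small in $j$ under $P$, and the first case has exponentially small probability under $Q$. The cycle length $L$ therefore has $\tilde P(L>2n)\le Ce^{-n/C}+2^{-n}$, and
$$\tilde{\mathbb E}L^2<\infty,\qquad \mathbb E_Q\sum_{j\ge1}\ln\frac1{1-r_j}<\infty.\tag{6}$$

*Step 3: an alarm within one cycle.* Let $T$ be valid with $d=\mathrm{EDD}_Q(T)<\infty$. Fix a history of length $\nu$ with $T>\nu$. Then $\tau=T-\nu$ is a stopping time of the later scores. Put $d_\nu=\mathbb E_Q\tau$, a function of the history. By definition of the EDD,
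$$\tilde{\mathbb E}[d_\nu;\,T>\nu]\le d\,\tilde P(T>\nu).\tag{7}$$
If a cycle starts at $\nu+1$, the conditional probability that the alarm occurs within that cycle is $\mathbb E_P\Psi$, where
$$\Psi=\mathbf 1\{\tau<\infty\}\prod_{j<\tau}(1-r_j).$$
Apply (5) to $\tau\wedge n$ and let $n\to\infty$. Lemma 2 and (6) then give $\mathbb E_P\Psi\ge e^{-\rho d_\nu-C}$.

*Step 4: averaging.* Let $A_\nu$ be the position of $X_\nu$ in its cycle, with $A_0=0$. Given the past, a cycle starts at $\nu+1$ with probability at least $(A_\nu+1)^{-2}\ge e^{-2A_\nu}$. The alarm lies in at most one cycle, so for every $N$,
$$1\ge\tilde{\mathbb E}\sum_{0\le\nu<T\wedge N}e^{-2A_\nu-\rho d_\nu-C}.\tag{8}$$
Put $n_N=\tilde{\mathbb E}[T\wedge N]$. A cycle starting at $k+1$ contributes at most its squared length to $\sum_{\nu<T\wedge N}A_\nu$, and contributes only if $k<T\wedge N$. Its length is independent of the past. This sum thus has mean at most $n_N\tilde{\mathbb E}L^2$.

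Apply Jensen's inequality to (8), under the probability measure $n_N^{-1}\mathbf 1\{\nu<T\wedge N\}\,d\tilde P$ on pairs of a time and a path. With (7), this gives
$$\ln n_N\le\rho d+2\tilde{\mathbb E}L^2+C.$$
Finally, $n_N\to\tilde{\mathbb E}T\ge\gamma$. ∎

### A.4 Proof of Theorem 2

After division by $z^2$, the left side of (4) increases from $0$ to $q(1-m)$ on $(m,\infty)$. The right side decreases to $(1-q)m<q(1-m)$. So the root $z=z_*$ exists and is unique.

For $a=b=z$, we have $s_t=s(X_t)$, where
$$s(x)=\ln\min\Big\{1+\frac{x-m}{z},\,1+\frac{x-m}{z+K}\Big\}.$$
This function is concave, with $s(0)=-s^-$ and $s(1)=s^+$. Hence
$$s(x)\ge J+\theta(x-q),\quad\text{with equality for }x\in\{0,1\}.\tag{9}$$

Define two chains on $\{0,1\}$, both started from $X_0=0$, by
$$P_*(1\mid x)=\frac{m+Kx}{1+K},\qquad Q_*(x'\mid x)=P_*(x'\mid x)\,e^{s(x')}\frac{z+Kx'}{z+Kx}.$$
The first lies in $\mathcal N$, with $G_t=KX_t$. The second kernel is stochastic because $e^{s(x')}(z+Kx')=z-m+(1+K)x'$ for $x'\in\{0,1\}$. Its switching probabilities are
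$$Q_*(1\mid0)=\frac{m(z+K+1-m)}{(1+K)z},\qquad Q_*(0\mid1)=\frac{(1-m)(z-m)}{(1+K)(z+K)}.$$
Equation (4) says that $(1-q)Q_*(1\mid0)=qQ_*(0\mid1)$. It follows that $Q_*(1\mid x)=(q+K_*x)/(1+K_*)$. The determinant of $Q_*$ is a positive multiple of that of $P_*$, so $K_*\ge0$.

Thus $Q_*$ is the exponential tilt of $P_*$ with parameter $\theta$, Perron root $e^{s^-}$ and stationary mean $q$. So $J=\theta q-s^-$ is the large-deviation rate of $P_*$ at $q$. León and Perron [18] prove that a two-state chain with mean $m$ and second eigenvalue $\lambda\ge0$ has rate at least $2\frac{1-\lambda}{1+\lambda}(q-m)^2$ at $q$. Here $\lambda=K/(1+K)$, which gives $J\ge2\Delta^2/(1+2K)$.

*Part (a).* By (9) and (2), $\mathbb E_QS_\tau\ge(J+\theta(p-q))\mathbb E_Q\tau-\theta K'$. Apply Lemma 6 with $\bar s=s^+$.

*Part (b).* Under $Q_*$, the process $\sum_{i\le t}(X_i-q)+K_*X_t$ is a martingale started at zero. So $Q_*\in\mathcal A(q,K_*)$, with correction process $K_*(1-X_t)$. Also $\mathbb E_{Q_*}\sum_{t\le\tau}(X_t-q)\le0$ for bounded $\tau$. By the equality case of (9),
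$$\mathrm{KL}_\tau(Q_*\|P_*)=\mathbb E_{Q_*}\big[S_\tau+\ln(1+KX_\tau/z)\big]\le J\,\mathbb E_{Q_*}\tau+\ln(1+K/z).$$
Lemma 7 completes the proof. ∎

### A.5 Duality with Betting under Fees

A *strategy* is a sequence of Borel stakes $H_t=H_t(X_1,\dots,X_{t-1})\ge0$, with $H_0=0$. Its capital is
$$U_0=1,\qquad U_t=U_{t-1}-K(H_t-H_{t-1})^++H_t\phi_t.$$
It is *admissible* if $U_t\ge0$ on every path. In that case, setting $X_t=0$ shows that
$$mH_t\le U_{t-1}-K(H_t-H_{t-1})^+,\qquad\text{and hence}\qquad U_t\le U_{t-1}/m.\tag{10}$$
Under any null law, $U_t+H_tG_t$ is a supermartingale started at 1 whenever each stake is bounded. This follows from (1) and $(H_t-H_{t-1})G_{t-1}\le K(H_t-H_{t-1})^+$. The same holds conditionally for a strategy launched at a later time.

**Lemma 8.** *The class $\mathcal N$ is weakly compact. For every law $Q$, we have $D_n(Q)=\sup\mathbb E_Q\ln U_n$, with the supremum over admissible strategies.*

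*Proof.* Condition (1) can be tested against nonnegative continuous functions of the past of $(X,G)$. So it defines a closed set of laws on the compact path space of $(X,G)$. The class $\mathcal N$ is a continuous image of this set and is therefore compact.

An admissible strategy has $\mathbb E_PU_n\le1$ on $\mathcal N$. Lemma 2 gives $\mathbb E_Q\ln U_n\le D_n(Q)$.

For the converse, let $H$ range over continuous nonnegative strategies, admissible or not, and put $\Gamma_H=U_n-1$. We claim that a law $P$ on $[0,1]^n$ is a marginal of a null law if and only if $\mathbb E_P\Gamma_H\le0$ for all such $H$. Necessity was shown above.

For sufficiency, extend the inequality to bounded Borel $H$ by $L^1(P)$ approximation. Take $H_i=\mathbf 1_B\mathbf 1\{t<i\le\tau\}$, where $B\in\mathcal F_t$ and $\tau$ is a stopping time in $[t,n]$. This shows that
$$G_t:=\operatorname*{ess\,sup}_{t\le\tau\le n}\mathbb E_P\Big[\sum_{t<i\le\tau}\phi_i\ \Big|\ \mathcal F_t\Big]\in[0,K].$$
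Backward induction gives $G_{t-1}=\max\{0,\mathbb E_P[\phi_t+G_t\mid\mathcal F_{t-1}]\}$, which implies (1). Extending $X$ and $G$ by zeros proves the claim.

The gain $\Gamma_H$ is concave and positively homogeneous in $H$. Let $P$ range over all laws on $[0,1]^n$ and $f$ over continuous functions. The claim and Lemmas 2 and 3 give
$$D_n(Q)=\min_P\sup_{f,H}\{\mathbb E_Qf+1-\mathbb E_P(e^f-\Gamma_H)\}=\sup_{f,H}\{\mathbb E_Qf+1-\max(e^f-\Gamma_H)\}.$$
Fix $(f,H)$ and let $c=\max(e^f-\Gamma_H)$. Evaluating on the zero path shows that $c>0$. The strategy $H/c$ has final capital at least $e^f/c>0$. Capital cannot increase along a continuation by zeros, so this strategy is admissible. Its expected log capital is at least $\mathbb E_Qf-\ln c\ge\mathbb E_Qf+1-c$. ∎

For any buffer, the variable $ae^{S_n}/(b+K)$ has null mean at most one, by A.2. Lemma 2 therefore also gives
$$D_n(Q)\ge\mathbb E_QS_n-\ln\frac{b+K}{a}.\tag{11}$$

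### A.6 Proof of Theorem 3

Realize the chain with independent coins of success probability $\delta$. At a success, the new state is drawn from $\mu$ independently of the past. Let $Q_\mu$ be the law of the scores when $\omega_1\sim\mu$.

After any bounded stopping time $\tau$, the number $\zeta$ of failures before the next success has law $p_j=\delta(1-\delta)^j$, independently of the past. The scores from time $\tau+\zeta+1$ onward have law $Q_\mu$, independently of $\zeta$ and of all earlier scores.

Put $\bar D_n=D_n(Q_\mu)$, with $\bar D_n=0$ for $n\le0$. Lemma 8 and (10) give $0\le\bar D_{n+1}-\bar D_n\le\ln(1/m)$. Steps 1 and 2 below hold under both $Q$ and $Q_\mu$, for stopping times $\tau\le N$.

*Step 1: an upper bound on further growth.* Every admissible strategy satisfies
$$\mathbb E\ln U_N\le\mathbb E\ln U_\tau+\mathbb E\bar D_{N-\tau}+C.\tag{12}$$
To see this, put $r=(\tau+\zeta)\wedge N$. By (10), $U_r\le U_\tau m^{-\zeta}$. If $U_r=0$, the capital stays at zero. Otherwise, freeze the first $r$ scores and divide all later stakes by $U_r(1+K/m)$.

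Because $KH_{r+1}\le KU_r/m$, this yields an admissible strategy launched at $r$. Its final capital is at least $U_N/(U_r(1+K/m))$, and its conditional expected log capital is at most $\bar D_{N-r}\le\bar D_{N-\tau}$. Since $\mathbb E\zeta<\infty$, (12) follows.

*Step 2: a matching continuation.* For $n\ge1$, choose an admissible final capital $U^{(n)}$ with $\mathbb E_{Q_\mu}\ln U^{(n)}\ge\bar D_n-1$. Put $U^{(n)}=1$ for $n\le0$, and define
$$E=\sum_{j\ge0}p_j\,U^{(N-\tau-j)}(X_{\tau+j+1},\dots,X_N).$$
Under every null law, $\mathbb E[E\mid\mathcal F_\tau]\le1$. Under $Q$ or $Q_\mu$, keeping only the term $j=\zeta$ gives
$$\mathbb E\ln E\ge\mathbb E\ln p_\zeta+\mathbb E\bar D_{N-\tau-\zeta}-1\ge\mathbb E\bar D_{N-\tau}-C.$$
Fix $P\in\mathcal N$. Apply Lemma 2 to $e^fE$, where $f$ is bounded and $\mathcal F_\tau$-measurable with $\mathbb E_Pe^f\le1$. Taking the supremum over $f$ gives
$$\mathrm{KL}_N(Q\|P)\ge\mathrm{KL}_\tau(Q\|P)+\mathbb E_Q\bar D_{N-\tau}-C,\tag{13}$$
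and likewise for $Q_\mu$.

*Step 3: the rate.* Use (12) and (13) under $Q_\mu$ with constant $\tau$. Together with Lemma 8, they give $|\bar D_{n+k}-\bar D_n-\bar D_k|\le C$. Under $Q$ with $\tau=0$, they give $|D_n(Q)-\bar D_n|\le C$. By Lemma 5, there is a finite $\rho$ such that
$$|\bar D_n-n\rho|\le C,\qquad |D_n(Q)-n\rho|\le C.\tag{14}$$
Thus $I_K(Q)=\rho$.

Fix $q'$ strictly between $m$ and the stationary mean of $Q$. Call the buffer of Theorem 2 for $q'$ the *auxiliary buffer*. Example 3, (2), (9) and (11), applied to this buffer, show that $\rho>0$.

*Step 4: the lower bound.* Let $P_N\in\mathcal N$ attain $D_N(Q)$. By (13) and (14), $\mathrm{KL}_n(Q\|P_N)\le n\rho+C$ for all $n\le N$. A subsequence of $P_N$ converges to some $P\in\mathcal N$. By lower semicontinuity, $\mathrm{KL}_n(Q\|P)\le n\rho+C$ for all $n$. Applying (13) and (14) to this $P$ gives (5), so Lemma 7 applies.

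*Step 5: the upper bound.* Let $\tau_1$ be the first time that the sum $S_t$ of the auxiliary buffer, with weight $1/2$, crosses its threshold. It has finite mean under $Q$. Choose $N$ with $\mathbb E_Q(\tau_1-N)^+\le1$.

By Lemma 8 and (14), some admissible strategy has $\mathbb E_Q\ln U_N\ge N\rho-C$. Let it stake nothing after $N$, and let $\tau$ be the first time that $U_t\ge2e^\ell$. Then $U_{\tau\wedge N}\le2e^\ell/m$. So (12) and (14) give $\rho\,\mathbb E_Q[\tau\wedge N]\le\ell+C$, and
$$\mathbb E_Q[\tau\wedge\tau_1]\le\mathbb E_Q[\tau\wedge N]+\mathbb E_Q(\tau_1-N)^+\le\ell/\rho+C.$$

For SHT, reject at $\tau\wedge\tau_1$, unless an acceptance rule from Section 3 has stopped earlier. By Ville's inequality, each of the two rejection rules has null probability at most $\alpha/2$.

For SCPD, launch a copy of the strategy at every time. Stop when some copy reaches $2\gamma$ or the auxiliary CUSUM crosses its threshold. The copy launched at the change gives the delay bound. For validity, add half the sum of $U+HG$ over all launched copies to the process $M_t$ of A.2 for the auxiliary buffer. The result grows by at most one per step in conditional mean, and it is at least $\gamma$ at the alarm. So the ARL is at least $\gamma$. ∎

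### A.7 Proof of Theorem 4

*Step 1: the Bellman equation.* Let $\mathcal V$ be the set of functions $v:[0,\infty)\to\mathbb R$ with $v(0)=0$ such that:

- (i) $v$ is nondecreasing, and constant on $[1/m,\infty)$;
- (ii) $v(\eta)-\ln(1+K\eta)$ is nonincreasing;
- (iii) $V(u,H)=\ln u+v(H/u)$ is concave on $(0,\infty)\times[0,\infty)$.

Put $V(0,H)=-\infty$. The set $\mathcal V$ contains zero and is convex and closed in the supremum norm. Its members are $K$-Lipschitz by (i) and (ii), so it is compact.

For $u>0$ and $0\le H\le u/m$, define
$$F(u,H)=\mathbb E_QV(u+H\phi_1,H),\qquad f(\eta)=F(1,\eta).$$
The function $F$ takes values in $[-\infty,\infty)$. It is concave, and it is upper semicontinuous by Fatou's lemma. Also $F(u,H)=\ln u+f(H/u)$ and $f(0)=0$. Let
$$\mathcal TV(u,H)=\sup\{F(u',H'):\ u'\le u,\ \ u'+KH'\le u+KH\},$$
where $(u',H')$ ranges over the domain of $F$. This is a partial maximum of a concave function over a convex set, so it is concave. Maximizing first over $u'$ at a fixed ratio $\eta'=H'/u'$ gives $\mathcal TV(u,H)=\ln u+\mathcal Tv(H/u)$, where
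$$\mathcal Tv(\eta)=\max_{0\le\eta'\le1/m}\Big[f(\eta')+\ln\min\Big\{1,\frac{1+K\eta}{1+K\eta'}\Big\}\Big].\tag{15}$$
This formula shows that $\mathcal Tv$ is finite and satisfies (i) and (ii). It also shows that $\mathcal T$ is nonexpansive in the supremum norm. Apply Lemma 4 to $v\mapsto\mathcal Tv-\mathcal Tv(0)$. We obtain $v\in\mathcal V$ and $\rho\in\mathbb R$ with $\mathcal TV=V+\rho$.

For an admissible strategy, the capital after the fee and the new stake satisfy the constraints defining $\mathcal T$, by (10), unless that capital is zero. In either case,
$$\mathbb E_Q[V(U_t,H_t)\mid\mathcal F_{t-1}]\le V(U_{t-1},H_{t-1})+\rho.$$
Since $v\ge0$ and $V(1,0)=0$, we get $\mathbb E_Q\ln U_n\le n\rho$. Lemma 8 and Theorem 3 give $\rho\ge I_K(Q)>0$.

*Step 2: the optimal move is a projection.* Put
$$\tilde f(\eta)=f(\eta)-\ln(1+K\eta)=F\Big(\frac1{1+K\eta},\frac\eta{1+K\eta}\Big).$$
Both $f$ and $\tilde f$ are restrictions of $F$ to monotonically parametrized segments. So each is nondecreasing before any of its maximizers and nonincreasing after it.

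Let $\eta_+$ maximize $f$. Since $\tilde f(\eta)\le\tilde f(\eta_+)$ for $\eta\ge\eta_+$, the function $\tilde f$ has a maximizer $\eta_-\le\eta_+$.

The objective in (15) is $\min\{f(\eta'),\tilde f(\eta')+\ln(1+K\eta)\}$. It equals the first entry for $\eta'\le\eta$ and the second for $\eta'\ge\eta$. It is therefore maximized at $\eta_+$ if $\eta\ge\eta_+$, at $\eta_-$ if $\eta\le\eta_-$, and at $\eta$ otherwise.

If $\eta_-=0$, then $\rho=\mathcal Tv(0)=f(0)=0$, a contradiction. So $a=1/\eta_+$ and $b=1/\eta_-$ define a buffer.

*Step 3: part (a).* Apply Step 2 at $(u,H)=(y_t,1)$ with $y_t>0$. The optimal ratio is $1/z_t$, and the optimal $u'$ is
$$y_t\min\Big\{1,\frac{1+K/y_t}{1+K/z_t}\Big\}=z_te^{s_t}.$$
Thus $V(y_t,1)+\rho=s_t+F(z_t,1)$. The same computation at $(z,1)$ with $z\in[a,b]$ gives $V(z,1)+\rho=F(z,1)$. Hence $V(y_t,1)=s_t+V(z_t,1)$. This also holds at $y_t=0$, where both sides are $-\infty$. Consequently,
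$$\mathbb E_Q[s_t+V(z_t,1)\mid\mathcal F_{t-1}]=F(z_{t-1},1)=V(z_{t-1},1)+\rho.$$
The function $V(\cdot,1)$ is bounded on $[a,b]$, and $s_t$ is bounded above. So $S_t+V(z_t,1)-\rho t$ is a martingale, and
$$|\mathbb E_QS_\tau-\rho\,\mathbb E_Q\tau|\le C\tag{16}$$
for all bounded $\tau$ and all $z_0$. By (11), no buffer grows faster than $I_K(Q)$. Therefore $\rho=I_K(Q)$ and this buffer is a maximizer. Lemma 6 gives the delay bound.

*Step 4: part (b).* For large $\ell$, the grid contains $a'\le b'$ with $a'-a$ and $b'-b$ in $[0,1/\ell]$. Given $z'_0\in[a',b']$, run the optimal buffer on the same scores from $z_0=\min(z'_0,b)$. By induction, $0\le z'_t-z_t\le1/\ell$ for all $t$. Then $y'_t\ge y_t$, and (3) gives
$$s'_t\ge s_t-\ln\Big(1+\frac1{m\ell}\Big)\ge s_t-\frac1{m\ell}.$$
By (16), Lemma 6 applies to $[a',b']$ with rate $I_K(Q)-1/(m\ell)$. There are at most $(1+\ell\ln\ell)^2$ buffers, so the threshold of this one is at most $\ell+(2+o(1))\ln\ell$. The loss in rate adds only $O(1)$ to the delay. ∎

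### A.8 Proof of Theorem 5

Let $o_t=(y_t-b)^+$ and $d_t=(a-y_t)^+$ be the overflow and the underflow. Both lie in $[0,1]$. Put
$$A=a-1=\frac{\sigma^2(r+\kappa)}{r\Delta},\qquad A'=b+K+1=A+r+\kappa=\frac{(\sigma+\sqrt{\kappa\Delta})^2}{\Delta}.$$
Using $\ln(1+x)\ge x/(1+x)$, we obtain
$$s_t=\ln\Big(1+\frac{o_t}{b+K}\Big)+\ln\Big(1-\frac{d_t}a\Big)\ge\frac{o_t}{A'}-\frac{d_t}{A}=\frac1{A'}\Big(o_t-d_t-\frac{r+\kappa}{A}d_t\Big).\tag{17}$$
Let $\tau$ be a bounded stopping time. Since $o_t-d_t=\phi_t+z_{t-1}-z_t$, the hypothesis on $\phi_t$ gives
$$\mathbb E\sum_{t\le\tau}(o_t-d_t)\ge\Delta\,\mathbb E\tau-C.$$

To bound the underflow, let $Y_t=(b-z_t-g_t)^+$ and $\tilde Y_t=(b-y_t-g_t)^+$. The hypothesis gives $\tilde Y_t\le(Y_{t-1}-\xi_t)^+$. If $d_t=0$, then $\tilde Y_t=Y_t$. If $d_t>0$, then $Y_t\ge r$ and $\tilde Y_t=Y_t+d_t$. In both cases,
$$Y_t^2+2rd_t\le(Y_{t-1}-\xi_t)^2.$$
Sum over $t\le\tau$ and take expectations. The cross terms vanish, so
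$$\mathbb E\sum_{t\le\tau}d_t\le\frac{\sigma^2}{2r}\,\mathbb E\tau+C.$$
Substitute both estimates into (17). Since $\sigma^2(r+\kappa)/(2rA)=\Delta/2$, we get $\mathbb ES_\tau\ge\Delta\,\mathbb E\tau/(2A')-C$, uniformly in $z_0$. Lemma 6 completes the proof. ∎
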